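\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}

\title{The spectrum of the Fisher-Rao manifold of beta distributions, with an application to shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines the spectrum of the Laplace-Beltrami operator for the Fisher-Rao metric on beta distributions. Although the curvature is not bounded away from zero, the spectrum is a half-line $[\lambda_*,\infty)$ with $\lambda_*\approx 0.0603$, given by an explicit equation involving the Gamma function. We also prove that the Cheeger constant is $\sqrt{2/(8+\pi^2)}$, and reduce the sharp Poincar\'e inequality of every finite exponent to an explicit problem in one variable. These constants are those of a hyperbolic plane into which a flat strip of width $\pi\sqrt2$ has been inserted, a surface that appears when beta distributions degenerate to Bernoulli distributions. As an application, we find that $2\lambda_*$ is the largest uniform gain over the Jeffreys prior in the second order term of the predictive risk, and give a prior that achieves it.
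\end{abstract}

\section{Introduction}

The Fisher information turns a parametric family of probability distributions into a Riemannian manifold \cite{rao}, whose global invariants have a statistical meaning. The Riemannian volume is the Jeffreys prior, and Komaki \cite{komaki} showed that the Laplacian decides whether this prior can be asymptotically improved upon for prediction. The standard example is the Gaussian family, a hyperbolic plane of curvature $-1/2$ \cite{atkinson}, whose Laplacian has spectrum $[1/8,\infty)$. The geometry of beta distributions is less explicit. Motivated by canonical moments, Le Brigant and Puechmorel \cite{lp} proved that its curvature is negative and computed the limits of this curvature. They also bounded the determinant of the metric from below, with a view to the growth of geodesic balls. With Preston \cite{lpp}, they extended negativity to Dirichlet distributions, established completeness, and conjectured that the curvature of the beta manifold is at least $-1/2$. Subsequent work has concentrated on this conjecture \cite{qi2020,qi2026,cp}, which we do not use. We know of no result on the spectrum or the isoperimetric constant of the beta manifold. McKean's lower bound on the spectrum \cite{mckean} does not apply to it, and neither does Komaki's curvature criterion for surfaces \cite[Theorem 3]{komaki}, since both need the curvature to stay away from zero.

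In this work, we ask whether the beta manifold has a spectral gap, and how large it is. In the corners of the parameter space, the curvature tends to $0$, $-1/4$ and $-1/2$ \cite{lp}, which suggests the values $0$, $1/16$ and $1/8$ for the bottom of the spectrum. The answer is none of these. We prove that the spectrum is $[\lambda_*,\infty)$, where $\lambda_*=\sigma(1-\sigma)/4$ and $\sigma$ is the unique solution in $(1/2,1)$ of
\begin{equation}\label{eq:sigma}
\frac{\sqrt{\sigma(1-\sigma)}}{2}\,\tan\bigg(\frac{\pi\sqrt{\sigma(1-\sigma)}}{2\sqrt2}\bigg)=\frac{\Gamma\big(\frac{\sigma+1}{2}\big)^2}{\Gamma\big(\frac\sigma2\big)^2}.
\end{equation}
Numerically, $\sigma\approx0.594$ and $\lambda_*\approx0.0603$. We also prove that every bounded smooth domain $\Omega$ satisfies
\begin{equation}\label{eq:iso}
\operatorname{area}(\Omega)<\sqrt{4+\pi^2/2}\;\operatorname{length}(\partial\Omega),
\end{equation}
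and that the constant cannot be lowered. The explanation is that the flat corner is only a strip, of width $\pi\sqrt2$, bordered by two hyperbolic half-planes. Inserting such a strip in a hyperbolic surface is Thurston's operation of grafting, see \cite{sw}. Our lower bounds follow the comparison method of McKean and Yau \cite{mckean,yau}, and our upper bounds the principle that limits at infinity contribute to the spectrum, as in \cite{ls}. The main difficulty is to show that no part of the beta manifold does worse than the grafted limit. The curvature does exceed $-1/4$ at some points outside the strip, so that a pointwise comparison of curvatures is not available. We show instead that this excess is always compensated by curvature gained inside the strip.

Section \ref{sec:spectrum} contains the estimates on the metric and its curvature, the description of the limit surface, and the main result, Theorem \ref{thm:main}. It ends with the rate of growth of geodesic balls. Section \ref{sec:priors} gives the application to shrinkage priors.

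\section{Spectrum of the beta manifold}\label{sec:spectrum}

\subsection{The beta manifold}

Let $\B$ be the set of beta distributions $B(\alpha,\beta)$, $\alpha,\beta>0$. We write $s=\alpha+\beta$ and denote by $\psi$ the digamma function. The Fisher-Rao metric is
\begin{equation*}
g=\psi'(\alpha)\,d\alpha^2+\psi'(\beta)\,d\beta^2-\psi'(s)\,ds^2 .
\end{equation*}
In terms of $f=1/\psi'$ and $G=f/f'=-\psi'/\psi''$, its curvature is
\begin{equation}\label{eq:K}
K=-\frac{f'(\alpha)f'(\beta)f'(s)\,\big(G(s)-G(\alpha)-G(\beta)\big)}{4\,\big(f(s)-f(\alpha)-f(\beta)\big)^2},
\end{equation}
where $f(s)-f(\alpha)-f(\beta)>0$, and $K<0$ everywhere. We refer to \cite{lp} and \cite[Lemma 1, Theorem 6 and Proposition 14]{lpp} for these facts, which rely on an inequality of Yang \cite{yang}. The metric is complete \cite{lpp}, as Proposition \ref{prop:metric} below also shows, so $\B$ is a Hadamard surface. The diagonal $\alpha=\beta$ is a geodesic, being the fixed set of the isometry that exchanges $\alpha$ and $\beta$.

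For $1\le\nu<\infty$, the best constant in the Poincar\'e inequality of exponent $\nu$ is
\begin{equation*}
\Lambda_\nu(\B)=\inf_F\frac{\int_\B|\nabla F|^\nu}{\int_\B|F|^\nu},
\end{equation*}
where $F\neq0$ is Lipschitz with compact support, and integrals are taken with respect to the Riemannian area. Recall that $\Lambda_2(\B)$ is the bottom of the spectrum of $-\Delta$ on $L^2(\B)$. The Cheeger constant, i.e.\ the infimum of $\operatorname{length}(\partial\Omega)/\operatorname{area}(\Omega)$ over bounded smooth domains, is equal to $\Lambda_1(\B)$ \cite{chavel}. Throughout the paper,
\begin{equation*}
a=\pi/\sqrt2 .
\end{equation*}

\subsection{Some estimates on the trigamma function}

Our estimates are conveniently expressed with the function $w$ defined by
\begin{equation*}
\psi'(x)=\frac1x+\frac{w(x)}{x^2}.
\end{equation*}
The first quotient in (ii) below has been studied, along with related functions, by Qi \cite{qi2020}. We prove directly the bounds that we need.

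\begin{proposition}\label{prop:poly}
\begin{itemize}
\item[(i)] The function $w$ decreases from $1$ to $1/2$ on $(0,\infty)$, it satisfies $w(x)\le\frac{x+1}{2x+1}$, and $xw'(x)$ tends to $0$ at $0$ and at $\infty$. Moreover $(1-w(x))/x^2$ is positive and decreasing.
\item[(ii)] For all $x>0$,
\begin{equation*}
\frac{xf'(x)-f(x)}{(x-f(x))^2}\ge\frac{2x+1}{x+1},\qquad x-G(x)\ge\frac{x}{2(x+1)}.
\end{equation*}
\item[(iii)] For $x\ge3$, we have $1-\frac1{6x^2}\le f'(x)\le1$ and $G'(x)\ge1-\frac1{3x^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
We start from the classical formulas \cite{nist}
\begin{equation*}
\psi^{(k)}(x)=(-1)^{k+1}\int_0^\infty t^{k-1}H(t)e^{-xt}dt,\qquad H(t)=\frac t{1-e^{-t}}=1+\frac t2+\sum_{j\ge1}\frac{2t^2}{t^2+4\pi^2j^2}.
\end{equation*}

(i) We have $H(t)=\frac t2+\frac t2\coth\frac t2$ and $(t\coth t)''=2(t\coth t-1)/\sinh^2t>0$. Thus $H''>0$, and $\int_0^\infty H''=1/2$. Two integrations by parts give
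\begin{equation*}
w(x)=\frac12+\int_0^\infty H''(t)e^{-xt}dt.
\end{equation*}
This proves the monotonicity of $w$ and, by dominated convergence, the limits of $w$ and $xw'$. Next, $\psi'(x)=x^{-2}+\psi'(x+1)$ gives
\begin{equation*}
\frac{1-w(x)}{x^2}=\frac1x-\psi'(x+1)=\int_0^\infty\Big(1-\frac t{e^t-1}\Big)e^{-xt}dt,
\end{equation*}
which is positive and decreasing. By convexity, $\psi'(x+1)=\sum_{j\ge1}(x+j)^{-2}\le\int_{x+1/2}^\infty t^{-2}dt$, and the upper bound on $w$ follows.

(ii) Since $x/(x-f)=1+x/w$, the first quotient equals $(x/w)'\ge1/w\ge\frac{2x+1}{x+1}$. Furthermore
\begin{equation*}
G=\frac{x(x+w)}{x+2w-xw'}\le\frac{x(x+w)}{x+2w},\qquad\text{so that}\qquad x-G\ge\frac{xw}{x+2w}\ge\frac x{2(x+1)}.
\end{equation*}

(iii) Set $z=1/x\le1/3$, $P=1+z+z^2/2$ and $A_k=x^k|\psi^{(k)}(x)|$. The series for $H$ shows that $-t^4/720\le H(t)-1-t/2-t^2/12\le0$. Integrating, and using $z^2/6-z^4/30\ge z^2/8$, we get
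\begin{equation*}
1+\frac z2+\frac{z^2}8\le A_1\le1+\frac z2+\frac{z^2}6,\qquad P-\frac{z^4}6\le A_2\le P,\qquad A_3\ge2+3z+2z^2-z^4.
\end{equation*}
Hence $A_1^2\ge P\ge A_2$ and $A_1^2-A_2\le z^2\big(\frac1{12}+\frac z6+\frac{7z^2}{36}\big)\le z^2/6$. As $f'=A_2/A_1^2$ and $A_1\ge1$, this proves the bounds on $f'$. Finally $G'=A_1A_3/A_2^2-1$, and
\begin{equation*}
2P^2-A_1A_3\le z^2\Big(\frac14+\frac{5z}8+\frac{5z^2}4+\frac{z^3}2+\frac{z^4}8\Big)\le\frac{z^2P^2}3 .
\end{equation*}
The last inequality reads $14z^2+4z^3+z^4\le2+z$, which holds for $z\le1/3$. Thus $G'\ge A_1A_3/P^2-1\ge1-z^2/3$.
\end{proof}

\subsection{The Fisher-Rao metric in logarithmic coordinates}

Let $p=\alpha/s$ be the mean of $B(\alpha,\beta)$, let $q=1-p$, and set
\begin{equation*}
c=\frac{\alpha\beta}{s}=pqs,\qquad u=\ln c,\qquad \ell=\ln\frac\beta\alpha .
\end{equation*}
Then $(u,\ell)\in\R^2$ are global coordinates, with $\alpha=c(1+e^{-\ell})$, $\beta=c(1+e^\ell)$ and $pq=1/(4\cosh^2(\ell/2))$. From $d\alpha/\alpha=du-p\,d\ell$, $d\beta/\beta=du+q\,d\ell$ and $ds/s=du+(q-p)d\ell$, we obtain
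\begin{equation*}
g_0:=\frac{d\alpha^2}{\alpha^2}+\frac{d\beta^2}{\beta^2}-\frac{ds^2}{s^2}=du^2+2pq\,d\ell^2,\qquad \frac{d\alpha^2}{\alpha}+\frac{d\beta^2}{\beta}-\frac{ds^2}{s}=c\,d\ell^2 .
\end{equation*}
We compare $g$ with the sum of these two forms,
\begin{equation*}
\bar g=g_0+c\,d\ell^2=du^2+pq(2+s)\,d\ell^2 .
\end{equation*}

\begin{proposition}\label{prop:metric}
\begin{itemize}
\item[(i)] There is a constant $C$ such that $\frac12g_0+c\,d\ell^2\le g\le C\bar g$.
\item[(ii)] We have $g=(1+o(1))\bar g$ when $s\to0$, and also when $c\to0$ and $s\to\infty$.
\item[(iii)] Everywhere, $g(\partial_\ell,\partial_\ell)\le2pq+c$.
\end{itemize}
In particular $g$ dominates $\frac12du^2+e^ud\ell^2$, which is a complete metric of curvature $-1/2$.
\end{proposition}

\begin{proof}
By symmetry we may assume $\alpha\le\beta$. The definition of $w$ gives
\begin{equation*}
g=c\,d\ell^2+w(s)g_0+\big(w(\alpha)-w(s)\big)\frac{d\alpha^2}{\alpha^2}+\big(w(\beta)-w(s)\big)\frac{d\beta^2}{\beta^2}.
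\end{equation*}
The last two terms are nonnegative, whence the lower bound. Since $p\le q$, both $d\alpha^2/\alpha^2$ and $(\alpha/\beta)\,d\beta^2/\beta^2$ are at most $2g_0$. Moreover
\begin{equation*}
w(\beta)-w(s)\le\frac\alpha\beta\sup_{\beta\le x\le s}|xw'(x)|.
\end{equation*}
By Proposition \ref{prop:poly}, this proves (i), and (ii) for $s\to0$. If $c\to0$ and $s\to\infty$, then $\alpha\le2c\to0$ and $\beta\to\infty$, so the last term of $g$ is $o(\bar g)$. As $p^2d\ell^2\le pq\,d\ell^2\le\bar g/s$, both $g_0$ and $d\alpha^2/\alpha^2$ are equal to $du^2+o(\bar g)$. Therefore $g=c\,d\ell^2+w(\alpha)du^2+o(\bar g)=\bar g+o(\bar g)$.

For (iii), let $b(x)=(1-w(x))/x^2$, so that $\bar g-g=b(\alpha)d\alpha^2+b(\beta)d\beta^2-b(s)ds^2$. On the vector $\partial_\ell$, the forms $d\alpha$ and $d\beta$ have opposite signs, hence $ds^2\le d\alpha^2+d\beta^2$. The claim follows because $b$ is positive and decreasing.
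\end{proof}

The metric $g_0$ is that of a flat strip of width $2a$. Indeed $g_0=du^2+d\theta^2$, with
\begin{equation}\label{eq:theta}
\theta(\ell)=\int_0^\ell\frac{dt}{\sqrt2\cosh(t/2)}=a-2\sqrt2\arcsin\sqrt p\ \in(-a,a),\qquad p=\frac c\beta .
\end{equation}

\begin{corollary}\label{cor:dist}
For $\alpha\le\beta$, the distance $r$ from $B(\alpha,\beta)$ to the diagonal satisfies
\begin{equation*}
r\le a+\sqrt c\;\tau(\beta),\qquad\text{where}\quad\tau(\beta)=\frac{\beta-4}{\sqrt{2\beta}} .
\end{equation*}
\end{corollary}

\begin{proof}
We join the point to the diagonal with $u$ constant. By Proposition \ref{prop:metric} (iii), the speed is at most $\sqrt{2pq}+c/(2\sqrt{2pq})$, and so
\begin{equation*}
r\le\theta(\ell)+\sqrt2\,c\sinh(\ell/2)\le a-2\sqrt{2c/\beta}+\sqrt{c\beta/2},
\end{equation*}
where we used \eqref{eq:theta} and $ce^\ell\le\beta$.
\end{proof}

\subsection{An upper bound on the curvature}

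We measure the excess of the curvature over $-1/4$ by
\begin{equation*}
E=\max(1+4K,0)\in[0,1).
\end{equation*}

\begin{proposition}\label{prop:curv}
If $\alpha\le\beta$ and $\beta\ge3$, then
\begin{equation*}
1+4K\le\frac1{1+\alpha}\Big(\frac1{\beta^2}-\frac\alpha4\Big).
\end{equation*}
In this region we thus have $E\le1/\beta^2$, and $E=0$ as soon as $\alpha\ge4/\beta^2$.
\end{proposition}

\begin{proof}
Applying Proposition \ref{prop:poly} (iii) on $[\beta,s]$, and then (ii), we get
\begin{gather*}
f'(\beta)f'(s)\ge1-\frac1{3\beta^2},\qquad 0<f(s)-f(\alpha)-f(\beta)\le\alpha-f(\alpha),\\
G(s)-G(\alpha)-G(\beta)\ge\alpha-G(\alpha)-\frac\alpha{3\beta^2}\ge\big(\alpha-G(\alpha)\big)\Big(1-\frac{2+2\alpha}{3\beta^2}\Big).
\end{gather*}
All these lower bounds are positive, and $f'(\alpha)(\alpha-G(\alpha))=\alpha f'(\alpha)-f(\alpha)$. Formula \eqref{eq:K} and Proposition \ref{prop:poly} (ii) now give
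\begin{equation*}
-4K\ge\frac{1+2\alpha}{1+\alpha}\Big(1-\frac{3+2\alpha}{3\beta^2}\Big),\qquad\text{i.e.}\qquad(1+\alpha)(1+4K)\le\frac1{\beta^2}+\frac{8\alpha+4\alpha^2}{3\beta^2}-\alpha .
\end{equation*}
The middle term on the right is at most $(\frac8{27}+\frac49)\alpha\le\frac34\alpha$.
\end{proof}

\subsection{A lower bound on the growth of the area element}

Since $\B$ is a Hadamard surface, the Fermi coordinates along the diagonal are global. Denoting by $y$ the arc length on the diagonal and by $r$ the signed distance to it, positive for $\beta>\alpha$, we have
\begin{equation*}
g=dr^2+J(y,r)^2dy^2,\qquad \partial_r^2J=-KJ,\quad J(y,0)=1,\quad\partial_rJ(y,0)=0,
\end{equation*}
and $J$ is even in $r$. We compare $J$ with
\begin{equation*}
J_*(r)=\begin{cases}1&\text{if }|r|\le a,\\ \cosh\frac{|r|-a}2&\text{if }|r|\ge a.\end{cases}
\end{equation*}
We write $\kappa=\partial_rJ/J$, $\kappa_*=J_*'/J_*$ and $V(r)=\int_0^rJ_*$. The next proposition is the key step.

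\begin{proposition}\label{prop:comp}
At every point with $r>0$, we have $\kappa>\kappa_*$.
\end{proposition}

\begin{proof}
Fix $y$, and consider $\alpha,\beta,c,E$ as functions of $r\ge0$ along the corresponding geodesic, on which $\alpha\le\beta$. Let $j$ solve $j''=\frac14(1-E)j$ with $j(0)=1$ and $j'(0)=0$. Since $0<\frac14(1-E)\le\min(-K,\frac14)$, Sturm comparison gives
\begin{equation*}
0\le j'/j\le\min(\kappa,1/2).
\end{equation*}
It therefore suffices to show that the Wronskian $W=j'J_*-jJ_*'$ is positive for $r>0$. We have $W(0)=0$ and
\begin{equation*}
4W'=(1-E)\,j\quad\text{on }(0,a),\qquad4W'=-E\,jJ_*\quad\text{on }(a,\infty).
\end{equation*}
Thus $W>0$ on $(0,a]$, and we are done if $E$ vanishes on $(a,\infty)$. Assume that it does not.

At any $r>a$ where $E>0$, Corollary \ref{cor:dist} gives $\beta>4$. Proposition \ref{prop:curv} then gives $c\le\alpha<4/\beta^2<1/4$. Using Corollary \ref{cor:dist} again,
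\begin{equation*}
r-a\le\frac{2\tau(\beta)}\beta=\frac{\sqrt2\,(\beta-4)}{\beta^{3/2}}\le\frac{\sqrt6}9<\frac13,
\end{equation*}
the maximum being reached at $\beta=12$. So $E=0$ beyond $a+1/3$. Let $\mu$ be the value of $\sqrt c$ at $r=a$. By Proposition \ref{prop:metric} we have $|du/dr|\le\sqrt2$, and since $e^{1/(3\sqrt2)}<4/3$,
\begin{equation*}
\tfrac34\mu\le\sqrt c\le\tfrac43\mu\qquad\text{for }|r-a|\le1/3 .
\end{equation*}
As $c<1/4$ at some point of this interval, we have $\mu<2/3$.

We now estimate what is gained before $a$ and what is lost after $a$, using that $\tau$ is increasing. For $a-\mu/4\le r\le a$, Corollary \ref{cor:dist} gives $\tau(\beta)\ge-1/3>\tau(3)$. Hence $\beta>3$ and $E\le1/9$, so that
\begin{equation*}
\int_{a-\mu/4}^a(1-E)\,dr\ge\frac{2\mu}9 .
\end{equation*}
For $a\le r\le a+1/3$, it gives $\tau(\beta)\ge3(r-a)/(4\mu)$. Together with $E\le1/\beta^2$, this yields
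\begin{equation*}
\int_a^\infty E\,dr\le\frac{4\mu}3\int_4^\infty\frac{\tau'(x)}{x^2}\,dx=\frac{4\mu}3\cdot\frac1{15\sqrt2}<\frac\mu{15}.
\end{equation*}
Finally $j\ge e^{-1/12}j(a)$ on the first interval and $jJ_*\le e^{1/3}j(a)$ on the second. For all $r\ge a$ we conclude that
\begin{equation*}
4W(r)\ge\mu\,j(a)\Big(\frac29\,e^{-1/12}-\frac1{15}\,e^{1/3}\Big)>0 .\qedhere
\end{equation*}
\end{proof}

\subsection{A geometric view of the Bernoulli limit}

Let $\G$ be the plane $\R^2$ with the metric
\begin{equation*}
g_*=dr^2+J_*(r)^2dy^2 .
\end{equation*}
It consists of a flat strip of width $2a$ and two hyperbolic half-planes of curvature $-1/4$. We show that $\B$ converges to $\G$ as $c\to0$.

\begin{proposition}\label{prop:limit}
There are $C^1$ diffeomorphisms $\Psi_n:\G\to\B$ such that $\Psi_n^*g\to g_*$ at every point with $|r|\ne a$. There is also a constant $C$ such that, on any given compact set, $C^{-1}g_*\le\Psi_n^*g\le Cg_*$ for $n$ large enough.
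\end{proposition}

\begin{proof}
On $\B$, define $T=\ln\frac{1+\beta}{1+\alpha}$ and $X=\theta+\sqrt c\,T$. Then $dT=\zeta\,du+\chi\,d\ell$, where
\begin{equation*}
\zeta=\frac\beta{1+\beta}-\frac\alpha{1+\alpha}\in(-1,1),\qquad\chi=\frac{q\beta}{1+\beta}+\frac{p\alpha}{1+\alpha}\in(0,1),\qquad1-\chi\le\frac2s .
\end{equation*}
It follows that $dX=\sqrt{pq}\,(\sqrt2+\sqrt s\,\chi)\,d\ell+\sqrt c\,(T/2+\zeta)\,du$. For fixed $u$, the function $X$ increases from $-\infty$ to $\infty$, and so $(u,X)\in\R^2$ are global coordinates. In these coordinates,
\begin{equation*}
\bar g=du^2+\eta^2\Big(dX-\sqrt c\,\big(\tfrac T2+\zeta\big)du\Big)^2,\qquad\eta=\frac{\sqrt{2+s}}{\sqrt2+\sqrt s\,\chi}.
\end{equation*}
The factor $\eta$ lies between $1/\sqrt2$ and $2$, and tends to $1$ when $s\to0$ or $s\to\infty$.

Let $Z=\operatorname{sign}(X)\max(|X|-a,0)$. For $\ell\ge0$ we have $\sqrt c\,T-Z=\min(\sqrt c\,T,a-\theta)$. If $\beta\le1$ then $T\le1$, and if $\beta\ge1$ then $a-\theta\le\pi\sqrt{2c}$ by \eqref{eq:theta}. By symmetry,
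\begin{equation*}
|\sqrt c\,T-Z|\le5\sqrt c\qquad\text{everywhere.}
\end{equation*}
With Proposition \ref{prop:metric} (i), this shows that on $\{u\le0\}$ the metric $g$ is uniformly comparable to
\begin{equation*}
\hat g=du^2+\big(dX-\tfrac12Z\,du\big)^2 .
\end{equation*}
Now fix $X$ and let $u\to-\infty$. If $|X|<a$, then $\sqrt c\,T\to0$ and $\theta\to X$, so $\ell$ stays bounded and $s=c/(pq)\to0$. If $|X|>a$, then $|T|\to\infty$, so $s\to\infty$. In both cases $g\to\hat g$ by Proposition \ref{prop:metric} (ii).

It remains to define $\Psi_n(y,r)$ as the point with $u=y+2\ln J_*(r)-n$ and $X=V(r)$. At this point $Z/2=2J_*'$. Since $J_*^2=1+(2J_*')^2$, we get
\begin{equation*}
\Psi_n^*\hat g=\Big(dy+\frac{2J_*'}{J_*}dr\Big)^2+\Big(\frac{dr}{J_*}-2J_*'dy\Big)^2=g_* .\qedhere
\end{equation*}
\end{proof}

The strip has a simple description in terms of the canonical moments \cite{dette} used in \cite{lp}. The first two canonical moments of $B(\alpha,\beta)$ are $p$ and $1/(1+s)$. The strip $s\to0$ therefore lies along the edge of the moment space formed by the Bernoulli distributions. Its transverse metric $d\theta^2=2\,dp^2/(pq)$ is twice the Fisher metric of the Bernoulli family, which has length $\pi$. This accounts for the width $\pi\sqrt2$.

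The Poincar\'e constants of $\G$ reduce to the quantities
\begin{equation}\label{eq:1d}
\lambda_\nu=\inf_v\frac{\int_0^\infty|v'|^\nu J_*\,dr}{\int_0^\infty|v|^\nu J_*\,dr},
\end{equation}
where $v\neq0$ is Lipschitz with compact support in $[0,\infty)$, with no condition at $0$.

\begin{proposition}\label{prop:model}
Equation \eqref{eq:sigma} has a unique solution in $(1/2,1)$. We have $\lambda_1=(4+a^2)^{-1/2}$, $\lambda_2=\lambda_*$, and $\lambda_\nu>0$ for all $\nu\ge1$. The spectrum of $-\Delta$ on $\G$ is $[\lambda_*,\infty)$.
\end{proposition}

\begin{proof}
From $|v(r)|\le\int_r^\infty|v'|$ we get $\int|v|J_*\le\int|v'|V$. Approximating indicator functions of intervals $[0,R]$, we see that $1/\lambda_1=\sup V/J_*$. This ratio is at most $a$ on $[0,a]$. For $r=a+2z\ge a$ it equals $(a+2\sinh z)/\cosh z$, whose maximum is $\sqrt{a^2+4}$. Applying the case $\nu=1$ to $|v|^\nu$ and using H\"older's inequality gives $\lambda_\nu\ge(\lambda_1/\nu)^\nu$.

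On $[1/2,1]$, the left-hand side of \eqref{eq:sigma} decreases to $0$ and the right-hand side increases. At $\sigma=1/2$, the former is $\frac14\tan\frac a4>\frac a{16}>0.13$ and the latter is $\Gamma(3/4)^2/\Gamma(1/4)^2<0.12$. Hence there is a unique solution $\sigma$. For $z\ge0$, consider the Legendre function
\begin{equation*}
Q(z)=\int_0^\infty(\sinh z+\cosh z\cosh t)^{-\sigma}dt .
\end{equation*}
For the metric $dz^2+\cosh^2z\,dt^2$, the function $P=\sinh z+\cosh z\cosh t$ satisfies $|\nabla P|=P$ and $\Delta P=2P$, hence $\Delta P^{-\sigma}=\sigma(\sigma-1)P^{-\sigma}$. Integrating in $t$ gives
\begin{equation*}
Q''+\tanh z\;Q'+\sigma(1-\sigma)Q=0 .
\end{equation*}
Moreover $0<-Q'\le\sigma Q$ and $Q\le Q(0)\cosh^{-\sigma}z$. The formula $\int_0^\infty\cosh^{-x}t\,dt=\frac{\sqrt\pi}2\Gamma(\frac x2)/\Gamma(\frac{x+1}2)$ yields $-Q'(0)/Q(0)=2\,\Gamma(\frac{\sigma+1}2)^2/\Gamma(\frac\sigma2)^2$. Define
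\begin{equation}\label{eq:U}
U(r)=\begin{cases}\cos(\sqrt{\lambda_*}\,r)&\text{if }|r|\le a,\\[2pt] \cos(\sqrt{\lambda_*}\,a)\,Q\big(\frac{|r|-a}2\big)/Q(0)&\text{if }|r|\ge a.\end{cases}
\end{equation}
Equation \eqref{eq:sigma} says exactly that $U'$ is continuous at $\pm a$. So $U$ is an even positive $C^2$ solution of
\begin{equation}\label{eq:ode}
U''+\kappa_*U'+\lambda_*U=0,
\end{equation}
with $U'<0$ on $(0,\infty)$. Since $\sigma>1/2$, both $U$ and $U'$ are in $L^2(J_*dr)$. A positive eigenfunction is a ground state, and therefore $\lambda_2=\lambda_*$.

After a Fourier transform in $y$ and multiplication by $J_*^{1/2}$, the operator $-\Delta$ on $\G$ becomes the direct integral of the operators
\begin{equation*}
S_\xi=-\frac{d^2}{dr^2}+\frac{1+J_*^{-2}}{16}\,\mathbf 1_{|r|>a}+\xi^2J_*^{-2},\qquad\xi\in\R,
\end{equation*}
on $L^2(\R)$. Their potentials depend continuously on $\xi$ in the uniform norm, so the spectrum of $-\Delta$ is the closure of the union of their spectra. We have $S_\xi\ge S_0$, and the bottom of the spectrum of $S_0$ is $\lambda_*$. The potential of $S_{1/4}$ is at least $1/16$ and tends to $1/16$ at infinity, so its spectrum is $[1/16,\infty)$. By continuity, the bottom of the spectrum of $S_\xi$ takes every value between $\lambda_*$ and $1/16$.
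\end{proof}

\subsection{Spectrum and Poincar\'e constants}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $1\le\nu<\infty$, the Poincar\'e constant $\Lambda_\nu(\B)$ of the beta manifold is the number $\lambda_\nu$ defined in \eqref{eq:1d}. Moreover:
\begin{itemize}
\item[(i)] The spectrum of $-\Delta$ on $L^2(\B)$ is $[\lambda_*,\infty)$, and $\lambda_*$ is not an eigenvalue.
\item[(ii)] The Cheeger constant of $\B$ is $\sqrt{2/(8+\pi^2)}$, and the strict inequality \eqref{eq:iso} holds for every nonempty bounded smooth domain.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with the lower bound. Let $F$ be Lipschitz with compact support, fix $y$, and set $v(r)=F(y,r)$ for $r\ge0$. Applying the definition of $\lambda_\nu$ to $r\mapsto v(\max(r,t))$ gives
\begin{equation*}
I(t):=\int_t^\infty\big(|v'|^\nu-\lambda_\nu|v|^\nu\big)J_*\,dr\ge\lambda_\nu|v(t)|^\nu V(t),\qquad t\ge0 .
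\end{equation*}
By Proposition \ref{prop:comp}, the function $\omega=J/J_*$ satisfies $\omega(0)=1$ and $\omega'=(\kappa-\kappa_*)\omega>0$ for $r>0$. Hence
\begin{equation*}
\int_0^\infty\big(|v'|^\nu-\lambda_\nu|v|^\nu\big)J\,dr=I(0)+\int_0^\infty\omega'I\,dt\ge\lambda_\nu\int_0^\infty|v|^\nu\rho\,J\,dr,\qquad\rho=(\kappa-\kappa_*)\frac V{J_*}.
\end{equation*}
The same holds for $r\le0$, the function $\rho$ being even. Integrating in $y$ and using $|\nabla F|\ge|\partial_rF|$, we obtain
\begin{equation}\label{eq:hardy}
\int_\B|\nabla F|^\nu\ge\lambda_\nu\int_\B(1+\rho)|F|^\nu,\qquad\text{with $\rho>0$ outside the diagonal.}
\end{equation}
Thus $\Lambda_\nu(\B)\ge\lambda_\nu$. For $\nu=2$, inequality \eqref{eq:hardy} extends to the Sobolev space $H^1(\B)$ by density and Fatou's lemma, which shows that $\lambda_*$ is not an eigenvalue. For $\nu=1$, applying it to Lipschitz approximations of the indicator function of $\Omega$ gives \eqref{eq:iso}.

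For the upper bound, take $v$ as in \eqref{eq:1d} and a nonzero $\phi\in C_c^\infty(\R)$. As $L\to\infty$, the Poincar\'e quotient on $\G$ of $F=v(|r|)\phi(y/L)$ tends to the quotient of $v$ in \eqref{eq:1d}. For fixed $L$, the quotient of $F\circ\Psi_n^{-1}$ on $\B$ tends to that of $F$, by Proposition \ref{prop:limit} and dominated convergence. So $\Lambda_\nu(\B)\le\lambda_\nu$.

It remains to show that every $\lambda\ge\lambda_*$ is in the spectrum. We use the weak form of Weyl's criterion (see \cite{kl}), a consequence of the spectral theorem. On $\B$ or on $\G$, a number $\lambda$ is in the spectrum if and only if, for every $\varepsilon>0$, there is a Lipschitz function $F\neq0$ with compact support such that
\begin{equation}\label{eq:weyl}
\Big|\int\big(\langle\nabla F,\nabla\varphi\rangle-\lambda F\varphi\big)\Big|\le\varepsilon\,\|F\|_{L^2}\|\varphi\|_{H^1}\qquad\text{for all }\varphi\in H^1 .
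\end{equation}
By Proposition \ref{prop:model}, we can choose such an $F$ on $\G$, with $\|F\|_{L^2}=1$. Take a cutoff function with values in $[0,1]$ and gradient at most $1$, equal to $1$ on the support of $F$, and with compact support $D$. Multiplying $\varphi$ by this function, we may replace the right-hand side of \eqref{eq:weyl} by $2\varepsilon\|\varphi\|_{H^1(D)}$.

Now replace $g_*$ by $\Psi_n^*g$. By Proposition \ref{prop:limit}, the Cauchy-Schwarz inequality and dominated convergence, the left-hand side changes by at most $\varepsilon_n\|\varphi\|_{H^1(D)}$, where $\varepsilon_n\to0$ does not depend on $\varphi$. For large $n$, the norms on $D$ associated with the two metrics are comparable, with a constant that does not depend on $D$. Thus $F\circ\Psi_n^{-1}$ satisfies \eqref{eq:weyl} on $\B$ with $\varepsilon$ replaced by a fixed multiple of $\varepsilon$, which completes the proof.
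\end{proof}

By separation of variables, the product manifold $\B^n$, in which sequences of $n$ canonical moments are represented in \cite{lp}, has spectrum $[n\lambda_*,\infty)$.

\subsection{Growth of geodesic balls}

While the spectral gap comes from the Bernoulli limit, the growth of balls comes from the Gaussian limit. The next result gives the rate of expansion alluded to in the conclusion of \cite{lp}.

\begin{proposition}\label{prop:balls}
For every point of $\B$ there is a constant $C$ such that the ball of radius $R\ge1$ around that point has area between $C^{-1}e^{R/\sqrt2}$ and $Ce^{R/\sqrt2}$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:metric}, the area element is comparable to $(\sqrt c+\sqrt{2pq})\,du\,d\ell$. The ball is contained in the ball of radius $R$ for the metric $\frac12du^2+c\,d\ell^2$, of curvature $-1/2$. Over the latter, the first term integrates to $O(e^{R/\sqrt2})$, and the second to $O(R)$ by \eqref{eq:theta}. Conversely, Proposition \ref{prop:poly} gives $\frac12\le w(x)\le\frac12+\frac1{4x}$, so that
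\begin{equation*}
g(\partial_u,\partial_u)=w(\alpha)+w(\beta)-w(s)\le\tfrac12+\tfrac14e^{-u}.
\end{equation*}
The ball thus contains the rectangle $|\ell|\le1$, $0\le u\le\sqrt2R-C'$, for some constant $C'$. For large $R$, the integral of $\sqrt c$ over this rectangle is at least a constant times $e^{R/\sqrt2}$.
\end{proof}

In particular, the upper bound that Brooks' inequality \cite{brooks} derives from volume growth is $1/8$, more than twice the true value $\lambda_*$.

\section{Shrinkage priors for beta distributions}\label{sec:priors}

\subsection{Predictive risk: definition and useful properties}

Suppose that we observe $N$ independent samples of an unknown beta distribution and wish to predict the next one. A prior density $\pi$ on $\B$ defines a Bayesian predictive distribution. Its risk $R_N(\pi)$ is the expected Kullback-Leibler divergence from the true distribution to the predictive one, and is a function on $\B$. Let $\pi_J=\sqrt{\det g}$ be the Jeffreys prior. For regular models and priors, Komaki \cite[Section 2]{komaki} obtained the pointwise expansion
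\begin{equation*}
R_N(\pi_J)-R_N(\pi)=\frac{\gamma_\pi}{N^2}+o(N^{-2}),\qquad\gamma_\pi=-\frac{2\Delta F}F,\qquad F=\sqrt{\pi/\pi_J}.
\end{equation*}
We take the formula for $\gamma_\pi$ as the definition of the second order gain of any positive prior density of class $C^2$. The link between second order optimality and positive solutions of elliptic equations goes back at least to Levit \cite{levit}, and the link between positive solutions and the bottom of the spectrum is classical \cite{sullivan}. What Theorem \ref{thm:main} and Proposition \ref{prop:comp} add is the value of the best gain for beta distributions, together with a prior that achieves it.

\subsection{An optimal prior}

Let $d^F$ be the Fisher-Rao distance and $U$ the function \eqref{eq:U}. Consider the prior
\begin{equation*}
\pi_*(\alpha,\beta)=U\Big(\tfrac12\,d^F\big(B(\alpha,\beta),B(\beta,\alpha)\big)\Big)^2\,\pi_J(\alpha,\beta),
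\end{equation*}
which shrinks towards the symmetric beta distributions.

\begin{corollary}
Every positive prior density $\pi$ of class $C^2$ on $\B$ satisfies $\inf_\B\gamma_\pi\le2\lambda_*$. The prior $\pi_*$ satisfies $\gamma_{\pi_*}\ge2\lambda_*$ everywhere, with strict inequality when $\alpha\ne\beta$.
\end{corollary}

\begin{proof}
If $F>0$ and $-\Delta F\ge\lambda F$, then for every smooth $\varphi$ with compact support,
\begin{equation*}
\int|\nabla\varphi|^2=\int F^2|\nabla(\varphi/F)|^2-\int\frac{\Delta F}F\varphi^2\ge\lambda\int\varphi^2 .
\end{equation*}
Hence $\lambda\le\lambda_*$ by Theorem \ref{thm:main}. Next, the geodesic from $B(\alpha,\beta)$ to its mirror image crosses the diagonal orthogonally at its midpoint, so $\sqrt{\pi_*/\pi_J}=U(r)$. By \eqref{eq:ode},
\begin{equation*}
\Delta\big(U(r)\big)=U''+\kappa U'=-\lambda_*U+(\kappa-\kappa_*)U' .
\end{equation*}
The last term vanishes on the diagonal, and is negative elsewhere by Proposition \ref{prop:comp} and symmetry.
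\end{proof}

This statement concerns the coefficient $\gamma_\pi$ only. We do not claim that the expansion is uniform on $\B$, or that $\pi_*$ dominates $\pi_J$ for a fixed sample size.

\section{Conclusion and future work}

The geodesics of the beta manifold have no known closed form, yet its spectrum and its Cheeger constant can be computed exactly. They are those of a hyperbolic plane grafted with a flat strip, whose width is determined by the Fisher-Rao length of the Bernoulli family. We have not determined the nature of the spectrum above $\lambda_*$, and in particular whether it contains eigenvalues. It would also be interesting to know whether $\B$ and $\G$ have the same isoperimetric profile, and whether the spectral gap of Dirichlet manifolds depends on the dimension.

\end{document}
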